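\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ad}{\mathcal{U}}
\newcommand{\Ham}{\mathscr{H}}

\begin{document}
\title{A short proof of the maximum principle for discrete-time robust stochastic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of W.~He's maximum principle for discrete-time robust stochastic control with convex control domains. The cost is differentiated along each path of the noise, and a single integrable random variable dominates both the cost and its derivative. The reference probability then comes from a nested family of compact sets and a finite-dimensional separation. No remainder estimate or modulus of continuity is needed, and second moments of the noise and the controls suffice. The sufficient condition is recovered as well.
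\end{abstract}

\section{Introduction}
The stochastic maximum principle (SMP) expresses the optimality of a control through an adjoint equation and an inequality for the Hamiltonian. For the continuous-time theory we refer to Kushner \cite{K}, Peng \cite{P} and Yong and Zhou \cite{YZ}. Discrete-time versions were obtained by Lin and Zhang \cite{LZ} and Wu and Zhang \cite{WZ}.

When the model is uncertain, the cost becomes a supremum over probability measures, and the SMP must hold under one worst-case measure that serves for all perturbations of the control. Hu and Ji \cite{HJ} introduced a weak convergence method for this purpose under ambiguous volatility. Hu and Wang \cite{HW} treated coefficients depending on a parameter $\gamma\in\Gamma$ whose law is only known to lie in a set $\Lambda$. In discrete time, Hu, Ji and Li \cite{HJL} studied uncertainty in the law of the noise, and He \cite[Theorem 3.6]{He} established the SMP under the parameter uncertainty of \cite{HW}.

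The proof in \cite{He}, the only one of that theorem known to us, follows the continuous-time scheme. It first shows, by repeated truncation arguments, that the difference quotients of the state and the cost converge uniformly in $\gamma$, and that the state, the cost and their variations are continuous in $\gamma$. It then computes the directional derivative of the robust cost and applies a minimax theorem. Finally, it proves that the gradient of the Hamiltonian is jointly measurable, using tightness, partitions of unity and a stability estimate for the adjoint equation.

In this paper we prove the same theorem without these estimates. The simplification has three sources.
\begin{itemize}
\item For a fixed path of the noise, the cost is a finite composition of $C^1$ maps. Its derivative is therefore given by the chain rule and is continuous in all parameters. One pathwise bound lets us take expectations by dominated convergence.
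\item We bound each difference quotient by the running maximum of this derivative. The bound is monotone in the step size, so an intersection of nested compact sets replaces the uniform expansion and the differentiation of the robust cost.
\item The adjoint processes are obtained by integrating out the future noise. Their joint measurability is then part of Fubini's theorem.
\end{itemize}
As a by-product, the local compactness of $\Gamma$ and the uniform continuity assumptions of \cite{He} are not needed.

Several ingredients are known. The pathwise backward recursion is the deterministic adjoint method, or backpropagation; see \cite{LNR} for an account with noise. The representation of the adjoint processes as conditional expectations, and the use of products of the factors $1+|B(j)|$ to prove their integrability, appear in \cite[Lemma 4.5]{HJL} and again in \cite{He}. Here these products also dominate the nonlinear problem along a whole segment of controls. In Theorem \ref{VI}, the first step is a necessary condition of Danskin's type \cite{D}, proved by the compactness argument familiar from Dini's theorem. The second step is the classical separation proof of the minimax theorem (cf.\ \cite{FGH}). All of these are proved below in the form we need.

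Section 2 states the problem and the pathwise bound. Section 3 proves the necessary and the sufficient conditions. The appendix concerns a boundedness assumption that is implicit in \cite{He}.

\subsubsection*{Notation.}
Fix an integer $N\ge1$ and put $\T=\{0,\dots,N-1\}$. Let $B(1),\dots,B(N)$ be independent, square integrable, $\R^d$-valued random variables on $(\Omega,\F,\mathbb{P})$. Set $\F_k=\sigma(B(1),\dots,B(k))$, with $\F_0$ trivial.

Fix $q\ge2$ and nonempty convex sets $U_k\subset\R^m$, $k\in\T$. The convex set $\Ad$ of admissible controls consists of all $u=\{u(k),k\in\T\}$ such that $u(k)$ is $\F_k$-measurable, $U_k$-valued and in $L^q$.

Gradients of scalar functions are column vectors, and $A^i$ is the $i$th column of a matrix $A$. The letter $C$ stands for constants depending only on $N$, the dimensions, and the data $L$ and $x_0$ below.

\section{Problem formulation}
Let $\Gamma$ be a separable metric space and $\Lambda$ a nonempty set of Borel probability measures on $\Gamma$. For $u\in\Ad$ and $\gamma\in\Gamma$, the state is defined by
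\begin{equation}\label{state}
\left\{\begin{array}{l}
x^u_\gamma(k+1)=b_\gamma(k,x^u_\gamma(k),u(k))+\sigma_\gamma(k,x^u_\gamma(k),u(k))B(k+1),\quad k\in\T,\\[2pt]
x^u_\gamma(0)=x_0\in\R^n.
\end{array}\right.
\end{equation}
The pathwise cost, the expected cost and the robust cost are
\[
Y^u_\gamma=\sum_{k\in\T}f_\gamma(k,x^u_\gamma(k),u(k))+\phi_\gamma(x^u_\gamma(N)),\qquad
y^u_\gamma=\E[Y^u_\gamma],\qquad
J(u)=\sup_{\lambda\in\Lambda}\int_\Gamma y^u_\gamma\,\lambda(d\gamma).
\]
Here $b_\gamma(k,\cdot,\cdot)$, $\sigma_\gamma(k,\cdot,\cdot)$ and $f_\gamma(k,\cdot,\cdot)$ map $\R^n\times U_k$ into $\R^n$, $\R^{n\times d}$ and $\R$, and $\phi_\gamma$ maps $\R^n$ into $\R$. Writing $\partial$ for the derivative in $(x,u)$, we assume the following throughout.
\begin{description}
\item[(A1)] The functions $b,\sigma,f,\phi$ are differentiable in $(x,u)$. They and their derivatives are continuous in $(\gamma,x,u)$.
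\item[(A2)] There is a constant $L$ such that, for all $(\gamma,k,x,u)$,
\begin{gather*}
|\partial b_\gamma|+|\partial\sigma_\gamma|\le L,\qquad
|b_\gamma|+|\sigma_\gamma|+|\partial f_\gamma|\le L(1+|x|+|u|),\qquad
|f_\gamma|\le L(1+|x|+|u|)^2,\\
|\partial_x\phi_\gamma|\le L(1+|x|),\qquad |\phi_\gamma|\le L(1+|x|)^2.
\end{gather*}
\item[(A3)] The set $\Lambda$ is convex, and compact for the topology of weak convergence.
\end{description}

\begin{remark}\label{compare}
\upshape
This covers the setting of \cite{He}, where $\Gamma$ is locally compact and Polish, $q>2$, and five hypotheses (H1)--(H5) are imposed. Hypotheses (H1) and (H2) give continuous differentiability, the derivative bounds in (A2), and bounds at the origin. The rest of (A2) follows by integration along segments. Hypothesis (H4) gives continuity in $\gamma$, uniformly on bounded sets of $(x,u)$, and hence (A1). Hypothesis (H5) is (A3). Hypothesis (H3), a global modulus of continuity for the derivatives, is not used here.

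As in the proofs of \cite{He}, the bounds are understood to be uniform in $\gamma$ and to include $\sup_\gamma|\phi_\gamma(0)|<\infty$. This last bound is not displayed in (H2), but \cite[Lemma 2.2]{He} requires it, and the theorem is false without it (see the appendix).
\end{remark}

All our estimates are expressed through the random variables
\[
W(k)=\prod_{j=k+1}^N\big(1+|B(j)|\big)\quad(0\le k\le N),\qquad
Z^u=\sum_{k\in\T}\big(1+|u(k)|\big)W(k).
\]
They do not depend on $\gamma$. Note that $W(N)=1$, $W(k)=(1+|B(k+1)|)W(k+1)$ and $1\le W(k)\le Z^u$.

\begin{lemma}\label{bound}
For each $u\in\Ad$ we have $Z^u\in L^2$, and $W(k)|x^u_\gamma(k)|\le CZ^u$ for all $k$, $\gamma$ and $\omega$. Moreover, $\gamma\mapsto y^u_\gamma$ is bounded and continuous.
\end{lemma}
\begin{proof}
Each term of $Z^u$ is a product of independent square integrable factors, so $Z^u\in L^2$. We have $W(0)|x_0|\le|x_0|Z^u$, and by \eqref{state} and (A2),
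\[
W(k+1)|x^u_\gamma(k+1)|\le LW(k)\big(1+|x^u_\gamma(k)|+|u(k)|\big)\le L\big(W(k)|x^u_\gamma(k)|+Z^u\big).
\]
Induction gives the bound on the state, and hence $|Y^u_\gamma|\le C(Z^u)^2$. For fixed $\omega$, the map $\gamma\mapsto Y^u_\gamma$ is a finite composition of continuous maps. The last assertion follows by dominated convergence.
\end{proof}

Thus $\lambda\mapsto\int_\Gamma y^u_\gamma\,\lambda(d\gamma)$ is affine and continuous. By (A3), the set of worst-case measures
\[
\Lambda^u=\Big\{\lambda\in\Lambda:\ \int_\Gamma y^u_\gamma\,\lambda(d\gamma)=J(u)\Big\}
\]
is nonempty, convex and compact. A control is called optimal if it minimizes $J$ over $\Ad$.

\section{The maximum principle}
Fix $u^*\in\Ad$; its optimality is assumed only where stated. For $u\in\Ad$ and $\delta\in[0,1]$, put
\[
\hat u=u-u^*,\qquad u^\delta=u^*+\delta\hat u\in\Ad,\qquad Z=Z^u+Z^{u^*}\in L^2 .
\]
Objects associated with $u^\delta$ carry the superscript $\delta$, and we write $*$ when $\delta=0$. Since $Z^{u^\delta}\le Z$, Lemma \ref{bound} and the definition of $Z$ give
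\begin{equation}\label{env}
W(k)|x^\delta_\gamma(k)|\le CZ,\qquad W(k)\big(1+|u^\delta(k)|\big)\le Z,\qquad W(k)\big(1+|\hat u(k)|\big)\le Z.
\end{equation}
For $P\in\R^n$ and $Q\in\R^{n\times d}$, the Hamiltonian is
\[
\Ham_\gamma(k,x,u,P,Q)=f_\gamma(k,x,u)+\langle P,b_\gamma(k,x,u)\rangle+\sum_{i=1}^d\langle Q^i,\sigma^i_\gamma(k,x,u)\rangle .
\]

\subsection{Variation along an optimal pair}
For each $\omega$, set $p^\delta_\gamma(N)=\partial_x\phi_\gamma(x^\delta_\gamma(N))$ and, for $k=N-1,\dots,0$,
\begin{equation}\label{pg}
\begin{aligned}
p^\delta_\gamma(k)&=\partial_x\Ham_\gamma\big(k,x^\delta_\gamma(k),u^\delta(k),\,p^\delta_\gamma(k+1),\,p^\delta_\gamma(k+1)B(k+1)^\top\big),\\
g^\delta_\gamma(k)&=\partial_u\Ham_\gamma\big(k,x^\delta_\gamma(k),u^\delta(k),\,p^\delta_\gamma(k+1),\,p^\delta_\gamma(k+1)B(k+1)^\top\big).
\end{aligned}
\end{equation}
These processes need not be adapted. Their values $p^*_\gamma,g^*_\gamma$ at $\delta=0$ do not depend on $u$.

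\begin{lemma}\label{chain}
For every $\omega$, the functions $p^\delta_\gamma(k)$ and $g^\delta_\gamma(k)$ are continuous in $(\delta,\gamma)$, and
\begin{gather}
|p^\delta_\gamma(k)|\le CZW(k),\qquad |g^\delta_\gamma(k)|\le CZW(k),\label{pgbound}\\
D^\delta_\gamma:=\frac{d}{d\delta}Y^\delta_\gamma=\sum_{k\in\T}\langle g^\delta_\gamma(k),\hat u(k)\rangle .\label{der}
\end{gather}
In particular, $D^\delta_\gamma$ is continuous in $(\delta,\gamma)$ and $|D^\delta_\gamma|\le CZ^2$.
\end{lemma}
\begin{proof}
Continuity follows from (A1), because the recursions \eqref{state} and \eqref{pg} have finitely many steps. By (A2) and \eqref{env}, we have $|p^\delta_\gamma(N)|\le CZ$ and
\[
|p^\delta_\gamma(k)|+|g^\delta_\gamma(k)|\le CZ+C\big(1+|B(k+1)|\big)|p^\delta_\gamma(k+1)|.
\]
Backward induction gives \eqref{pgbound}.

Let a dot denote $d/d\delta$. Since $\Ham_\gamma(k,x,u,p,pB(k+1)^\top)=f_\gamma+\langle p,b_\gamma+\sigma_\gamma B(k+1)\rangle$, the chain rule yields
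\[
\frac{d}{d\delta}f_\gamma(k,x^\delta_\gamma(k),u^\delta(k))+\langle p^\delta_\gamma(k+1),\dot x^\delta_\gamma(k+1)\rangle
=\langle p^\delta_\gamma(k),\dot x^\delta_\gamma(k)\rangle+\langle g^\delta_\gamma(k),\hat u(k)\rangle .
\]
Sum over $k$, and use $\dot x^\delta_\gamma(0)=0$ and $\langle p^\delta_\gamma(N),\dot x^\delta_\gamma(N)\rangle=\frac{d}{d\delta}\phi_\gamma(x^\delta_\gamma(N))$. This proves \eqref{der}. The bound on $D^\delta_\gamma$ follows from \eqref{env} and \eqref{pgbound}.
\end{proof}

By dominated convergence, $\gamma\mapsto\E[D^*_\gamma]$ is bounded and continuous. Hence
\[
\ell(u,\lambda):=\int_\Gamma\E[D^*_\gamma]\,\lambda(d\gamma)=\int_\Gamma\E\Big[\sum_{k\in\T}\langle g^*_\gamma(k),u(k)-u^*(k)\rangle\Big]\lambda(d\gamma)
\]
is continuous in $\lambda$. It is also affine in each of its two variables.

\begin{theorem}[Variational inequality]\label{VI}
If $u^*$ is optimal, there is $\lambda^*\in\Lambda^{u^*}$ such that $\ell(u,\lambda^*)\ge0$ for all $u\in\Ad$.
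\end{theorem}
\begin{proof}
{\bf Step 1: (Each $u\in\Ad$ admits some $\lambda\in\Lambda^{u^*}$ with $\ell(u,\lambda)\ge0$.)}
Put
\[
M(\delta,\gamma)=\E\Big[\max_{0\le t\le1}D^{t\delta}_\gamma\Big],\qquad
r(\lambda)=J(u^*)-\int_\Gamma y^*_\gamma\,\lambda(d\gamma)\ge0 .
\]
By Lemma \ref{chain} and the compactness of $[0,1]$, the maximum is continuous in $(\delta,\gamma)$ and dominated by $CZ^2$. So $M$ is bounded and continuous. It is nondecreasing in $\delta$, and $M(0,\gamma)=\E[D^*_\gamma]$. The mean value theorem, applied for each $\omega$, gives $y^\delta_\gamma-y^*_\gamma\le\delta M(\delta,\gamma)$.

Consider the closed sets
\[
K_\delta=\Big\{\lambda\in\Lambda:\ \frac{r(\lambda)}{\delta}\le\int_\Gamma M(\delta,\gamma)\,\lambda(d\gamma)\Big\},\qquad 0<\delta\le1 .
\]
They are nonempty: since $J(u^*)\le J(u^\delta)$, every $\lambda\in\Lambda^{u^\delta}$ satisfies
\[
r(\lambda)\le\int_\Gamma(y^\delta_\gamma-y^*_\gamma)\,\lambda(d\gamma)\le\delta\int_\Gamma M(\delta,\gamma)\,\lambda(d\gamma).
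\]
They are nested: as $\delta$ decreases, the left side of the defining inequality can only increase and the right side can only decrease. By compactness, some $\lambda$ lies in all of them. For this $\lambda$,
\[
0\le\frac{r(\lambda)}{\delta}\le\int_\Gamma M(\delta,\gamma)\,\lambda(d\gamma)\longrightarrow\ell(u,\lambda)\qquad\text{as }\delta\downarrow0 .
\]
This forces both $r(\lambda)=0$ and $\ell(u,\lambda)\ge0$.

\smallskip
\noindent{\bf Step 2: (One measure serves for all controls.)}
Suppose not. Then the open sets $\{\lambda:\ell(u,\lambda)<0\}$, $u\in\Ad$, cover $\Lambda^{u^*}$. Choose a finite subcover, given by $u_1,\dots,u_l$. The nonempty compact convex set
\[
S=\big\{(\ell(u_1,\lambda),\dots,\ell(u_l,\lambda)):\lambda\in\Lambda^{u^*}\big\}\subset\R^l
\]
does not meet $[0,\infty)^l$. Strict separation gives $\alpha\ne0$ with
\[
\max_{z\in S}\langle\alpha,z\rangle<\inf_{z\in[0,\infty)^l}\langle\alpha,z\rangle .
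\]
The infimum is therefore finite, so all $\alpha_i\ge0$ and the infimum is $0$. Normalize $\sum_i\alpha_i=1$. Then $u=\sum_i\alpha_iu_i\in\Ad$ satisfies $\ell(u,\lambda)<0$ for every $\lambda\in\Lambda^{u^*}$, which contradicts Step 1.
\end{proof}

\subsection{Adjoint equations and necessary conditions for optimality}
Write $\Ham^*_\gamma(k)=\Ham_\gamma(k,x^*_\gamma(k),u^*(k),P_\gamma(k),Q_\gamma(k))$, and likewise for the derivatives of $\Ham_\gamma$. In this notation the adjoint equation of \cite{He} reads, with $0\le k\le N-2$,
\begin{equation}\label{adj}
\left\{\begin{aligned}
&P_\gamma(k)=\E\big[\partial_x\Ham^*_\gamma(k+1)\mid\F_k\big],\\
&Q_\gamma(k)=\E\big[\partial_x\Ham^*_\gamma(k+1)B(k+1)^\top\mid\F_k\big],\\
&P_\gamma(N-1)=\E\big[\partial_x\phi_\gamma(x^*_\gamma(N))\mid\F_{N-1}\big],\\
&Q_\gamma(N-1)=\E\big[\partial_x\phi_\gamma(x^*_\gamma(N))B(N)^\top\mid\F_{N-1}\big].
\end{aligned}\right.
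\end{equation}
Being an explicit backward recursion, it has at most one solution for each $\gamma$, up to null sets.

\begin{lemma}\label{cond}
Equation \eqref{adj} is solved by
\begin{equation}\label{PQ}
P_\gamma(k)=\E[p^*_\gamma(k+1)\mid\F_k],\qquad Q_\gamma(k)=\E[p^*_\gamma(k+1)B(k+1)^\top\mid\F_k],\qquad k\in\T .
\end{equation}
These variables have $\mathcal{B}(\Gamma)\otimes\F_k$-measurable versions, and
\begin{equation}\label{proj}
\partial_x\Ham^*_\gamma(k)=\E[p^*_\gamma(k)\mid\F_k],\qquad \partial_u\Ham^*_\gamma(k)=\E[g^*_\gamma(k)\mid\F_k].
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{pgbound}, both integrands in \eqref{PQ} are bounded by $CZW(k)\le CZ^2$, so \eqref{PQ} is well defined. At $(x^*_\gamma(k),u^*(k))$, the gradients $\partial_x\Ham_\gamma$ and $\partial_u\Ham_\gamma$ are affine in $(P,Q)$, with $\F_k$-measurable coefficients and bounded linear part. Conditioning \eqref{pg} on $\F_k$ therefore gives \eqref{proj}. Conditioning first on $\F_{k+1}$ in \eqref{PQ}, and using \eqref{proj} or the definition of $p^*_\gamma(N)$, gives \eqref{adj}.

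Each integrand in \eqref{PQ} is a continuous function of $\gamma$ and of the values of $u^*$ and $B$. It is thus $\mathcal{B}(\Gamma)\otimes\F_N$-measurable, and so equals $h(\gamma,B(1),\dots,B(N))$ for some Borel function $h$. Let $\mu$ be the law of $(B(k+1),\dots,B(N))$. By independence, a version of its conditional expectation is
\[
\int h(\gamma,B(1),\dots,B(k),z)\,\mu(dz),
\]
taken to be $0$ where the integral does not converge absolutely. This is $\mathcal{B}(\Gamma)\otimes\F_k$-measurable by Fubini's theorem.
\end{proof}

We use these versions from now on. By \eqref{proj}, \eqref{pgbound} and \eqref{env},
\[
\E\big[|\partial_u\Ham^*_\gamma(k)|(1+|\hat u(k)|)\big]\le\E\big[|g^*_\gamma(k)|(1+|\hat u(k)|)\big]\le C\,\E[Z^2]\qquad\text{for all }\gamma .
\]
Hence, for each $\lambda\in\Lambda$, the integral $G^\lambda(k):=\int_\Gamma\partial_u\Ham^*_\gamma(k)\,\lambda(d\gamma)$ converges almost surely and defines an $\F_k$-measurable random vector. Moreover, \eqref{proj} and Fubini's theorem give
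\begin{equation}\label{dual}
\ell(u,\lambda)=\sum_{k\in\T}\E\big[\langle G^\lambda(k),u(k)-u^*(k)\rangle\big],\qquad u\in\Ad .
\end{equation}

We can now prove the main result. By Remark \ref{compare}, it contains \cite[Theorem 3.6]{He}.

\begin{theorem}[Maximum principle]\label{MP}
Assume (A1)--(A3), and let $u^*$ be an optimal control with state $x^*_\gamma$. Then there are $\lambda^*\in\Lambda^{u^*}$ and a solution $(P_\gamma,Q_\gamma)$ of \eqref{adj} such that, for all $k\in\T$ and $v\in U_k$,
\begin{equation}\label{smp}
\int_\Gamma\big\langle\partial_u\Ham_\gamma\big(k,x^*_\gamma(k),u^*(k),P_\gamma(k),Q_\gamma(k)\big),\,v-u^*(k)\big\rangle\,\lambda^*(d\gamma)\ge0\qquad\mathbb{P}\text{-a.s.}
\end{equation}
\end{theorem}
\begin{proof}
Take $\lambda^*$ from Theorem \ref{VI} and $(P_\gamma,Q_\gamma)$ from Lemma \ref{cond}. Fix $k$ and $v$. The left side of \eqref{smp} is the $\F_k$-measurable variable $\xi=\langle G^{\lambda^*}(k),v-u^*(k)\rangle$. Define $u\in\Ad$ by $u(k)=v$ on $\{\xi<0\}$, and $u=u^*$ otherwise and at all other times. By \eqref{dual},
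\[
0\le\ell(u,\lambda^*)=\E\big[\xi I_{\{\xi<0\}}\big].
\]
Hence $\xi\ge0$ almost surely.
\end{proof}

\begin{remark}\label{null}
\upshape
The left side of \eqref{smp} is continuous in $v$, and $U_k$ is separable. So whenever \eqref{smp} holds for each $v$, it holds for all $v$ outside a single null set.
\end{remark}

\subsection{Sufficient conditions for optimality}
The same identities also give the converse \cite[Theorem 3.8]{He}, by the usual convexity argument.

\begin{theorem}
Assume (A1)--(A3), and let $u^*\in\Ad$ and $\lambda^*\in\Lambda^{u^*}$ satisfy \eqref{smp} for all $k\in\T$ and $v\in U_k$. Suppose that, for all $\gamma$ and $k$, the function $\phi_\gamma$ is convex and $\Ham_\gamma(k,\cdot,\cdot,P_\gamma(k),Q_\gamma(k))$ is almost surely convex. Then $u^*$ is optimal.
\end{theorem}
\begin{proof}
Let $u\in\Ad$ and $\hat x_\gamma=x^u_\gamma-x^*_\gamma$. Using in turn \eqref{state} with \eqref{PQ}, convexity, and \eqref{proj}, we obtain
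\begin{align*}
&\E\big[f_\gamma(k,x^u_\gamma(k),u(k))-f_\gamma(k,x^*_\gamma(k),u^*(k))+\langle p^*_\gamma(k+1),\hat x_\gamma(k+1)\rangle\big]\\
&\qquad=\E\big[\Ham_\gamma(k,x^u_\gamma(k),u(k),P_\gamma(k),Q_\gamma(k))-\Ham^*_\gamma(k)\big]\\
&\qquad\ge\E\big[\langle\partial_x\Ham^*_\gamma(k),\hat x_\gamma(k)\rangle+\langle\partial_u\Ham^*_\gamma(k),\hat u(k)\rangle\big]\\
&\qquad=\E\big[\langle p^*_\gamma(k),\hat x_\gamma(k)\rangle+\langle g^*_\gamma(k),\hat u(k)\rangle\big].
\end{align*}
The conditioning is justified because, by (A2), \eqref{env} and \eqref{pgbound}, every product involving $p^*_\gamma$ or $g^*_\gamma$ is bounded by $CZ^2$. Sum over $k$, and use $\hat x_\gamma(0)=0$ and
\[
\phi_\gamma(x^u_\gamma(N))-\phi_\gamma(x^*_\gamma(N))\ge\langle p^*_\gamma(N),\hat x_\gamma(N)\rangle .
\]
This gives $y^u_\gamma-y^*_\gamma\ge\E[D^*_\gamma]$. Since $\lambda^*\in\Lambda^{u^*}$,
\[
J(u)-J(u^*)\ge\int_\Gamma(y^u_\gamma-y^*_\gamma)\,\lambda^*(d\gamma)\ge\ell(u,\lambda^*)\ge0,
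\]
where the last inequality follows from \eqref{dual}, \eqref{smp} and Remark \ref{null}.
\end{proof}

\section*{\normalsize Appendix: The bound on $\phi_\gamma(0)$ cannot be omitted}
This example supports Remark \ref{compare} and is not used in the proofs. Take $\Gamma=[0,\infty)$ and
\[
b_\gamma=0,\quad\sigma_\gamma=0,\quad f_\gamma=0,\quad\phi_\gamma(x)=(\gamma-1)^+,\qquad
\Lambda=\Big\{\lambda:\int_\Gamma\gamma\,\lambda(d\gamma)\le1\Big\}.
\]
The set $\Lambda$ is convex, tight and weakly closed, hence weakly compact. Thus (H1)--(H5) of \cite{He} hold as printed, although $\phi_\gamma(0)$ is unbounded. The cost does not depend on the control, so every control is optimal.

Since $(\gamma-1)^+=\gamma-\min(\gamma,1)$, every $\lambda\in\Lambda$ not concentrated at $0$ has cost less than $1$, and the point mass at $0$ has cost $0$. On the other hand, the measure with mass $1/j$ at $j$ and the remaining mass at $0$ belongs to $\Lambda$ and has cost $1-1/j$. Hence $J\equiv1$ and $\Lambda^{u^*}$ is empty, so no reference probability exists.

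\end{document}
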